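\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Hall}{\mathcal{H}_{\mathrm{all}}}
\newcommand{\Hlin}{\mathcal{H}_{\mathrm{lin}}}
\DeclareMathOperator{\sign}{sign}

\title{A Direct Proof that Embeddings are $\mathcal H$-Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The costs of a decision problem can be built into the training loss, or left to a threshold chosen after training.
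Finocchiaro, Shah, and Tambe showed that this choice matters for a small model class $\Hc$.
Their main theorem says that the cost-sensitive surrogates called embeddings are $\Hc$-consistent when $\Hc$ can express the optimal decisions and approximate its own rounded predictions.
Its proof is a reduction to a consistency theorem imported from earlier work.
We prove it from the definitions in two short steps, using only monotone and dominated convergence.
The proof needs neither convexity nor piecewise linearity of the surrogate.
We also shorten the proof of their companion result, that thresholding does not rescue symmetric cost-agnostic surrogates, by giving a distribution on which the zero model minimizes all of them.
\end{abstract}

\section{Introduction}

A practitioner who builds a fraud detector knows that a missed fraud and a false alarm have different costs.
She can train on a loss that reflects these costs, or she can train on a generic loss such as cross entropy and then tune a threshold.
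With an unrestricted model class, both methods lead to optimal decisions.
\citet{FST} show that with limited capacity the first can succeed where the second fails.

Their main theorem is the positive half of this separation: embeddings \citep{FFW}, such as the weighted hinge, are $\Hc$-consistent under two assumptions on the model class.
They show that the best surrogate risk and the best target risk in $\Hc$ agree with their unrestricted counterparts, and then cite the consistency of embeddings over all measurable functions.
That citation contains the central step, from a guarantee for each conditional label distribution to a guarantee for expected losses.
The difficulty is that the pointwise guarantee comes with a tolerance that varies from point to point.

We give a complete proof that never examines this tolerance.
If consistency failed, it would fail along a sequence of models whose surrogate regrets have a finite sum.
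Along such a sequence the conditional regret tends to zero at almost every feature vector, so the pointwise guarantee applies as it stands.

We begin in Section~\ref{sec:example} with a small example, and give definitions and related work in Section~\ref{sec:background}.
In Section~\ref{sec:negative}, the example yields the negative half of the separation by a one-line calculation.
Section~\ref{sec:main} proves the main theorem, using only the definitions of Section~\ref{sec:background}.

\section{Motivating example}\label{sec:example}

Take labels and decisions in $\{-1,1\}$, and let $\ell^\alpha$ charge $\alpha\in(0,1)$ for a false positive and $1-\alpha$ for a false negative.
Predicting $1$ at $x$ is optimal exactly when $\Pr[Y=1\mid X=x]\ge\alpha$.
As in \citet{FST}, the models and threshold links are
\[
\Hlin=\{h_w:x\mapsto\rho(w^\top x)\mid w\in\reals^2\},\qquad \psi_\tau(u)=\sign(u-\tau),
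\]
where $\rho(z)=\tanh(z/2)$ is the sigmoid rescaled to $(-1,1)$, and $\sign(0)=1$.
Every model in $\Hlin$ is an odd function.

\begin{example}\label{ex:main}
Let $\alpha<\frac12$.
Draw $V$ uniformly from $[1,2]^2$ and, independently, draw
\[
(Z,Y)=(1,1),\ (1,-1),\ (-1,-1)\quad\text{with probabilities}\quad \alpha,\ \tfrac12,\ \tfrac12-\alpha .
\]
The feature vector is $X=ZV$, which lies in $\X=[1,2]^2\cup[-2,-1]^2$.
For $\alpha>\frac12$, use the construction for $1-\alpha$ with $(Z,Y)$ replaced by $(-Z,-Y)$.
\end{example}

The product $ZY$ is a fair sign independent of $V$.
Thus the rule $\sign(x_1)$, which predicts $Z$, is correct only half the time.
Its errors are all of the cheaper kind, however, and it turns out to be optimal.
Write $\beta=\min\{\alpha,1-\alpha\}$.

\begin{proposition}\label{prop:example}
In Example~\ref{ex:main}, the decision $\sign(x_1)$ is $\ell^\alpha$-optimal at every $x\in\X$, and this rule belongs to $\psi_\tau\circ\Hlin$ for every $\tau\in(-1,1)$.
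Its risk is $\beta/2$, while both constant rules have risk $\beta(1-\beta)$.
\end{proposition}

\begin{proof}
Since $\ell^\alpha(r,y)=\ell^{1-\alpha}(-r,-y)$, we may take $\alpha<\frac12$.
The conditional probability of $Y=1$ is $\alpha/(\alpha+\frac12)>\alpha$ when $x_1>0$, and $0$ when $x_1<0$.
So $\sign(x_1)$ is optimal, and it pays $\alpha$ with probability $\frac12$.
As $|x_1|\ge1$, it equals $\psi_\tau(\rho(tx_1))$ once $\rho(t)>|\tau|$.
Finally, $\Pr[Y=1]=\alpha$, so each constant rule has risk $\alpha(1-\alpha)$.
\end{proof}

\section{Background and Related Work}\label{sec:background}

Let $(X,Y)\sim P$, with $X$ in a measurable space $\X$ and $Y$ in a finite set $\Y$.
Let $p(x)\in\Delta_\Y$ be the conditional distribution of $Y$ given $X=x$.
A model class $\Hc$ is a subset of $\Hall$, the set of measurable maps $\X\to\reals^d$.
Losses and links are measurable throughout.

\subsection{Decision and surrogate losses}

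A \emph{target loss} $\ell:\Sc\times\Y\to\reals_+$ assigns costs to a finite set $\Sc$ of decisions.
One trains on a \emph{surrogate} $L:\reals^d\times\Y\to\reals_+$ and turns predictions into decisions with a \emph{link} $\psi:\reals^d\to\Sc$.
For $p\in\Delta_\Y$ we write $L(u,p)=\sum_y p_yL(u,y)$, and likewise for $\ell$.

\paragraph{Cost-agnostic surrogates}
In the binary setting, a score $u\in(-1,1)$ stands for the probability $(1+u)/2$.
A cost-agnostic surrogate is a proper scoring rule on these scores: reporting the true probability minimizes its expected value.
In particular, $u=0$ is optimal for a fair label.
The surrogate is \emph{symmetric} if $L(u,1)=L(-u,-1)$, as cross entropy and squared error are.

\paragraph{Embeddings}
A finite set $\Sc\subset\reals^d$ is \emph{representative} for $L$ if
\begin{equation}\label{eq:rep}
\min_{s\in\Sc}L(s,p)=\inf_{u\in\reals^d}L(u,p)\qquad\text{for all }p\in\Delta_\Y .
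\end{equation}
The main theorem of \citet{FST} concerns a polyhedral (convex and piecewise linear) surrogate $L$ with such a set, and the target $\ell=L|_\Sc$ that it \emph{embeds}.
Polyhedral surrogates are continuous in $u$, and this is all we use about them.

\subsection{$\Hc$-consistency}

\begin{definition}[$\Hc$-consistency]\label{def:consistent}
The pair $(L,\psi)$ is \emph{$\Hc$-consistent} with respect to $\ell$ at $P$ if, for every sequence $(h_n)$ in $\Hc$,
\[
\E L(h_n(X),Y)\to\inf_{h\in\Hc}\E L(h(X),Y)
\quad\Longrightarrow\quad
\E\ell(\psi(h_n(X)),Y)\to\inf_{h\in\Hc}\E\ell(\psi(h(X)),Y).
\]
It is $\Hc$-consistent over a set of distributions if this holds at each of them.
\end{definition}

The pointwise counterpart is stated through the conditional regrets
\[
\Delta_L(u,p)=L(u,p)-\inf_{v\in\reals^d}L(v,p),\qquad
\Delta_\ell(u,p)=\ell(\psi(u),p)-\min_{v\in\reals^d}\ell(\psi(v),p).
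\]

\begin{definition}[$\Hall$-calibration]\label{def:calibrated}
The pair $(L,\psi)$ is \emph{$\Hall$-calibrated} with respect to $\ell$ if, for every $p\in\Delta_\Y$ and every sequence $(u_n)$ in $\reals^d$,
\[
\Delta_L(u_n,p)\to0\quad\Longrightarrow\quad\Delta_\ell(u_n,p)\to0 .
\]
\end{definition}

This is the sequential form of the definition in \citet[Appendix B]{FST}, which asks that for each $p$ and $\epsilon>0$ there be a $\delta>0$ such that $\Delta_L(u,p)<\delta$ implies $\Delta_\ell(u,p)<\epsilon$.
No uniformity in $p$ is assumed.

\paragraph{Distributional assumptions}
The first assumption says that models in $\Hc$ can be rounded to nearly optimal decisions.
The second says that $\Hc$ can approximate these rounded models, viewed as maps into $\Sc\subset\reals^d$.

\begin{assumption}\label{as:min}
There is a link $\psi':\reals^d\to\Sc$ such that $\ell$ is \emph{$P$-minimizable} over $\psi'\circ\Hc$.
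That is, for every $\epsilon>0$, some $h_\epsilon\in\Hc$ satisfies
\[
\ell(\psi'(h_\epsilon(x)),p(x))<\min_{s\in\Sc}\ell(s,p(x))+\epsilon\qquad\text{for all }x .
\]
\end{assumption}

\begin{assumption}\label{as:closed}
For each of these $h_\epsilon$, there are a sequence $(f_k)$ in $\Hc$ and a $P_X$-integrable function $b$ such that $f_k\to\psi'\circ h_\epsilon$ almost surely and
\[
\bigl|L(f_k(x),p(x))-L(\psi'(h_\epsilon(x)),p(x))\bigr|\le b(x)\qquad\text{for all }k\text{ and }x .
\]
\end{assumption}

These are the assumptions of \citet{FST}, except that they impose the second on every $h\in\Hc$.
Their proof takes $\psi'$ to be the calibrated link $\psi$, while ours lets the two links differ.

\subsection{Revisiting the main question}

Our question is how little is needed to pass from Definition~\ref{def:calibrated} to Definition~\ref{def:consistent}.
To make the proof of \citet{FST} self-contained, one must add a proof that calibration implies $\Hall$-consistency.
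We know of three routes to this implication, and each controls the dependence of $\delta$ on $p$.

\citet[Theorem 3]{RA}, following \citet{TB}, pass to the convex hull of the surrogate's loss vectors and make calibration uniform over the simplex.
\citet{FW} cover the simplex by finitely many polytopes, show that both regrets are linear on each, and compare the regrets at the vertices.
This gives a linear regret bound for polyhedral surrogates.
The closest route to ours is that of \citet[Theorem 2.8]{Steinwart}, to whom we owe the insight that a bounded target makes uniformity unnecessary.
His theorem works with a measurable choice of $\delta$ as a function of $x$.

Our proof needs no uniform tolerance, polyhedral decomposition, or measurable choice.
Its first step is the approximation argument of \citet{FST}, which we give in full.
Its second step replaces the imported theorem by the textbook device that extracts an almost surely convergent subsequence from an $L^1$-convergent sequence \citep[cf.][Theorem 3.12]{Rudin}.
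Their separate computation of the best target risk in $\Hc$ is no longer needed.

Other work on restricted classes includes the quantitative $\Hc$-consistency bounds of \citet{AMMZ} and the study of hinge losses in constrained binary classification by \citet{KST}.
Example~\ref{ex:main} is in the tradition of \citet{LS}, who use a small distribution to mislead surrogate minimization over halfspaces through the origin.

\section{Thresholded Cost-Agnostic Surrogates are not $\Hc$-Consistent}\label{sec:negative}

\citet[Section 4]{FST} use a Gaussian mixture, compute its optimal decision boundary, and argue by symmetry that the best cost-agnostic model has the wrong slope.
We also use symmetry, but in Example~\ref{ex:main} it makes the label look like a fair coin to the surrogate.
There is then no slope to find, and the minimizer need not be unique.

\begin{theorem}\label{thm:negative}
Let $\alpha\ne\frac12$, and let $L$ be a symmetric cost-agnostic surrogate.
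In Example~\ref{ex:main}, the model $h_0\equiv0$ minimizes the surrogate risk over $\Hlin$.
For every $\tau\in\reals$, the $\ell^\alpha$-risk of $\psi_\tau\circ h_0$ exceeds the Bayes risk by $\beta(\frac12-\beta)>0$.

Consequently, for every $\tau\in(-1,1)$, the pair $(L,\psi_\tau)$ is not $\Hlin$-consistent with respect to $\ell^\alpha$ over
$\{P:\ell^\alpha\text{ is $P$-minimizable over }\psi_{1/2}\circ\Hlin\}$.
\end{theorem}

\begin{proof}
Each $h\in\Hlin$ is odd and $L$ is symmetric, so $L(h(ZV),Y)=L(h(V),ZY)$.
Since $ZY$ is a fair sign independent of $V$, properness gives
\[
\E L(h(X),Y)=\E\bigl[\tfrac12L(h(V),1)+\tfrac12L(h(V),-1)\bigr]\ \ge\ \tfrac12L(0,1)+\tfrac12L(0,-1),
\]
with equality for $h=h_0$.
The rule $\psi_\tau\circ h_0$ is constant, so Proposition~\ref{prop:example} gives the stated gap.
It also shows that $P$ lies in the stated set, and that $\psi_\tau\circ\Hlin$ attains the Bayes risk when $|\tau|<1$.
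The constant sequence $h_0,h_0,\dots$ therefore violates Definition~\ref{def:consistent}.
\end{proof}

\citet{FST} state inconsistency for every real $\tau$.
When $|\tau|\ge1$, all models in $\Hlin$ give the same constant decision, so Definition~\ref{def:consistent} holds trivially.
For those thresholds the claim must be read as a comparison with the Bayes risk, as in their proof, and the first part of Theorem~\ref{thm:negative} covers it.

\section{Embeddings are $\Hc$-Consistent}\label{sec:main}

We now prove the main theorem.
The statement in \citet[Section 5]{FST} follows by taking $L$ polyhedral.

\begin{theorem}\label{thm:main}
Let $L:\reals^d\times\Y\to\reals_+$ be continuous in its first argument, with a finite representative set $\Sc$.
Let $\ell=L|_\Sc$, and let $(L,\psi)$ be $\Hall$-calibrated with respect to $\ell$.
Then $(L,\psi)$ is $\Hc$-consistent with respect to $\ell$ at every $P$ satisfying Assumptions~\ref{as:min} and~\ref{as:closed}.
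\end{theorem}

\begin{proof}
For $h\in\Hall$, consider the random variables
\[
A(h)=\Delta_L(h(X),p(X))\ge0,\qquad B(h)=\Delta_\ell(h(X),p(X))\in[0,\max\ell].
\]
By conditioning on $X$, their means are the surrogate and target risks of $h$, less finite constants that do not depend on $h$.
We may therefore use $\E A$ and $\E B$ as the two risks in Definition~\ref{def:consistent}.

\emph{Step 1: $\inf_{h\in\Hc}\E A(h)=0$.}
Fix $\epsilon>0$.
By \eqref{eq:rep} and $\ell=L|_\Sc$, Assumption~\ref{as:min} says that $A(\psi'\circ h_\epsilon)<\epsilon$.
The models $f_k$ of Assumption~\ref{as:closed} satisfy $A(f_k)\le\epsilon+b(X)$, and $A(f_k)\to A(\psi'\circ h_\epsilon)$ almost surely because $L$ is continuous.
Dominated convergence gives $\lim_k\E A(f_k)\le\epsilon$, and $\epsilon$ was arbitrary.

\emph{Step 2: if $\E A(h_n)\to0$, then $\E B(h_n)\to0$.}
Otherwise, pass to a subsequence with $\E B(h_n)\ge c>0$ and $\E A(h_n)\le2^{-n}$ for all $n\ge1$.
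By monotone convergence,
\[
\E\sum_{n}A(h_n)=\sum_n\E A(h_n)\le1 .
\]
So the series is almost surely finite, and $A(h_n)\to0$ almost surely.
Calibration at $p=p(X)$ now gives $B(h_n)\to0$ almost surely.
Since $B(h_n)\le\max\ell$, dominated convergence gives $\E B(h_n)\to0$, a contradiction.

Together, the steps show that $\E A(h_n)\to\inf_\Hc\E A$ implies $\E B(h_n)\to0$.
For $h_n\in\Hc$ we have $0\le\inf_\Hc\E B\le\E B(h_n)$, so this limit is $\inf_\Hc\E B$.
\end{proof}

The embedding enters only in Step 1.
A decision is itself a surrogate prediction with the same loss, so a class that approximates good decisions also approximates good surrogate predictions.
A proper scoring rule generally lacks this property.

To complete the separation, we return to Example~\ref{ex:main} with the weighted hinge
\[
L(u,1)=\tfrac{1-\alpha}{2}(1-u)_+,\qquad L(u,-1)=\tfrac{\alpha}{2}(1+u)_+ .
\]
Its calibration is standard \citep[see][]{Scott}, and we include the check.

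\begin{corollary}\label{cor:hinge}
In Example~\ref{ex:main}, the weighted hinge with any link $\psi_\tau$, $\tau\in(-1,1)$, is $\Hlin$-consistent with respect to $\ell^\alpha$.
\end{corollary}

\begin{proof}
On $\Sc=\{-1,1\}$ the loss $L$ equals $\ell^\alpha$.
Clipping $u$ to $[-1,1]$ does not increase $L$ or change $\psi_\tau(u)$.
On that interval $L(u,p)$ is affine with slope $(\alpha-p_1)/2$, where $p_1$ is the probability of the label $1$.
Hence $\Sc$ is representative.
Moreover, if $\psi_\tau(u)$ is suboptimal for $p$, then $\Delta_L(u,p)\ge\frac12|p_1-\alpha|(1-|\tau|)>0$, which gives calibration.

By Proposition~\ref{prop:example}, Assumption~\ref{as:min} holds with $\psi'=\sign$ and $h_\epsilon(x)=\rho(x_1)$.
Assumption~\ref{as:closed} holds with $f_k(x)=\rho(kx_1)$ and $b\equiv1$.
Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and Discussion}

Both halves of the separation of \citet{FST} can be proved directly from the definitions.
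The negative half needs only a distribution on which the surrogate sees a fair coin.
The positive half rests on the fact that the terms of a convergent series tend to zero.
Because it uses no polyhedral geometry, Theorem~\ref{thm:main} also covers nonconvex surrogates such as the ramp loss $\min\{2,(1-uy)_+\}$ with the sign link.

\paragraph{Future work}
Like the original theorem, ours is asymptotic; for polyhedral surrogates, rates are available from \citet{FW}.
Example~\ref{ex:main} uses the symmetry of the loss and the absence of an intercept in $\Hlin$, both of which are part of the original statement.
It would be useful to have an equally short example that needs neither.

\end{document}
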